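# How Often Must a Lifelong Learner Retrain? Optimal Bounds via Feature Entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

A lifelong learner solves most tasks by fitting a small head on a frozen representation. Occasionally it must collect a large dataset and retrain. Wang, Zhang and Vinayak bounded the number of these occasions by the task-eluder dimension, and left general representation classes and misspecified tasks open. We show that the number need not depend on the representation class at all.

Let $b$ and $p$ be the metric entropies of the feature space and of the head class. For $k$ bounded features and Lipschitz heads, $b=\tilde O(k)$. On any sequence of well-specified tasks, all but $O(b/\epsilon)$ tasks can be learned to excess risk $\epsilon$ from $\tilde O(p/\epsilon^2)$ examples each. In the agnostic setting there are $O(b/\epsilon^2)$ exceptions. For well-specified tasks with quadratic excess risk, a single representation that changes $O(bp/\epsilon)$ times in expectation can serve all past and present tasks. All three rates are optimal in the worst case. In contrast, the task-eluder dimension can be exponential in $k$, even for linear regression.

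## 1 Introduction

Representation learning is useful because its expensive step is rare. A large network is trained on a few tasks with abundant data, and later tasks need only a small prediction layer, or *head*. In lifelong learning the tasks arrive one at a time, in an order that the learner does not control, and each must be solved before the next appears (Balcan et al., 2015; Cao et al., 2022). How often does the expensive step have to be repeated?

Wang, Zhang and Vinayak (2025), henceforth WZV, formulated this problem for a general representation class $\mathcal H$ and head class $\mathcal F$. Their learner tests its representation on a few examples of each task. When the test fails, it draws a large sample and runs multi-task empirical risk minimization (ERM). The number of failures is at most of the order of their *task-eluder dimension*.

WZV bound this dimension for orthonormal linear representations, and by $2\min(|\mathcal H|,|\mathcal F|)$ for finite classes. Their experiments ask whether retraining remains rare for deep networks. They leave open both a bound for such classes and an extension beyond well-specified models.

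We answer these questions using a different quantity. A representation may have billions of parameters, but it passes only a short feature vector from each input to the heads. We show how to charge every expensive task to the entropy $b$ of that vector. Writing $p$ for the entropy of the head class, our contributions are as follows.

1. **Data-rich tasks.** For every $\mathcal H$ such that $\mathcal F\circ\mathcal H$ has vanishing Rademacher complexity, only $O(b/\epsilon)$ well-specified tasks, or $O(b/\epsilon^2)$ agnostic tasks, need more than a few-shot sample (Theorem 1). These counts depend on neither $\mathcal H$ nor the number of tasks. The agnostic result extends to unknown, differing input distributions (Theorem 3).

2. **Representation updates.** With quadratic excess risk, the learner can also maintain one $\hat h\in\mathcal H$ that serves every task seen so far and changes $O(bp/\epsilon)$ times in expectation (Theorem 2).

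3. **Optimality.** We prove matching lower bounds. We also show that Theorem 2 has no agnostic counterpart (Theorem 4).

4. **Exponential separations.** The task-eluder dimension becomes $e^{\Omega(k)}$ in linear regression once orthonormality is relaxed to a norm bound. On another class, the WZV algorithm retrains $\Omega(2^k)$ times under every tie-breaking rule based on its stored data, while ours makes $O(k^2)$ updates (Proposition 5).

Our results are statistical. The algorithms are not computationally efficient in general.

## 2 Preliminaries

**Notation.** Logarithms are natural and $[n]=\{1,\dots,n\}$. The notation $\tilde O$ suppresses logarithmic factors. As in WZV, we assume the usual measurability conditions.

### 2.1 Problem formulation

Representations $h\in\mathcal H$ map an input space $\mathcal X$ to a feature space $\mathcal Z$. Heads $f\in\mathcal F$ map $\mathcal Z$ to $[0,1]$. Put $\mathcal G=\mathcal F\circ\mathcal H$. The loss $\ell:[0,1]\times\mathcal Y\to[0,1]$ is 1-Lipschitz in its first argument.

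An arbitrary sequence of distributions $P_1,\dots,P_T$ on $\mathcal X\times\mathcal Y$ is fixed in advance. Unless we say otherwise, they share an unknown input marginal $P_X$, and $\|\cdot\|$ denotes the $L^2(P_X)$ norm. We write $\mathcal L_t$ for risk under $P_t$ and $\widehat{\mathcal L}_S$ for empirical risk on a sample $S$. The conditional risk is
$$c_t(x,a)=\mathbb E_{P_t}[\ell(a,Y)\mid X=x].$$

**Assumption 1 (Shared representation).** The learner is given levels $\kappa_t\in[0,1]$. There are $h^*\in\mathcal H$ and $f_t^*\in\mathcal F$ such that $g_t^*=f_t^*\circ h^*$ satisfies $\mathcal L_t(g_t^*)\le\kappa_t$ for all $t$.

We call the setting *agnostic* when this is the only assumption on the labels.

**Assumption 2 (Well-specified tasks).** In addition, $\kappa_t=\mathcal L_t(g_t^*)$, and $g_t^*(x)$ minimizes $c_t(x,\cdot)$ for almost every $x$.

**Assumption 3 (Quadratic excess risk).** For a known constant $\Lambda\ge1$, all $t$ and all $g\in\mathcal G$,
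$$\Lambda^{-1}\|g-g_t^*\|^2\le\mathcal L_t(g)-\kappa_t\le\Lambda\|g-g_t^*\|^2 .$$

**Lifelong learning.** During task $t$ the learner adaptively draws examples from $P_t$ and then outputs $\hat f_t\circ\hat h_t\in\mathcal G$. It cannot sample from that task again. The task is *solved* if the output has risk at most $\kappa_t+\epsilon$. All tasks must be solved with probability at least $1-\delta$, where $\epsilon,\delta\in(0,1)$.

Given a few-shot budget $\tilde m$, a task is **data-rich** if the learner draws more than $\tilde m$ examples from it. An **update** is an index $t\ge2$ with $\hat h_t\ne\hat h_{t-1}$.

**Remark (Comparison with WZV).** The well-specified model of WZV, with their known noise levels, satisfies Assumptions 1 and 2. After rescaling, Assumption 3 holds for squared loss, for logistic loss with bounded logits, and for binary classifiers under random classification noise bounded away from $1/2$. Among our upper bounds, only Theorem 2 uses Assumption 3.

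## 3 Algorithms and complexity measure

### 3.1 Feature entropy

**Definition 1.** Fix a scale $\alpha>0$. Let $\mathcal Z_0\subseteq\mathcal Z$ be a smallest set admitting a map $q:\mathcal Z\to\mathcal Z_0$ with
$$|f(z)-f(q(z))|\le\alpha\qquad\text{for all }f\in\mathcal F,\ z\in\mathcal Z.$$
Let $\mathcal F_0\subseteq\mathcal F$ be a smallest $\alpha$-cover of $\mathcal F$ in the supremum norm. The *feature entropy* and the *head entropy* are
$$b=\max\{1,\log|\mathcal Z_0|\},\qquad p=\max\{1,\log|\mathcal F_0|\}.$$

We assume that both are finite. Neither involves $\mathcal H$. Supremum-norm covers are more demanding than the $L^1$ covers used by WZV, but they are small for Lipschitz parametric heads (Section 5).

We measure a set of representations by how uncertain it leaves the features of individual inputs. Fix an integer $m$ and a finite multiset $U\subseteq\mathcal X$, called the *pool*. Except in Theorem 3, $|U|=m$.

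**Definition 2.** For a finitely supported distribution $\pi$ on $\mathcal H$, define
$$Q_\pi(x,z)=\frac1m\,\pi\{h:q(h(x))=z\},\qquad \operatorname{Ent}(Q_\pi)=-\sum_{x\in U,\,z\in\mathcal Z_0}Q_\pi(x,z)\log\big(mQ_\pi(x,z)\big).$$
For nonempty $V\subseteq\mathcal H$, let $\Phi(V)$ be the maximum of $\operatorname{Ent}(Q_\pi)$ over $\pi$ supported on $V$. Fix a maximizer $\pi_V$ and put $Q_V=Q_{\pi_V}$.

The maximum exists because the arrays $Q_\pi$ form a polytope. However large $V$ is, we have $0\le\Phi(V)\le b|U|/m$.

For a function $\phi$ on $U\times\mathcal Z_0$, write
$$\phi[h]=\frac1m\sum_{x\in U}\phi(x,q(h(x))),\qquad \phi[V]=\mathbb E_{h\sim\pi_V}\phi[h].$$

**Lemma 1 (Entropy drop).** Let $\emptyset\ne V'\subseteq V$ and $\Delta=\Phi(V)-\Phi(V')$. If $0\le\phi(x,z)\le\omega(x)\le1$ for all $x,z$, then
$$\Big|\sqrt{\phi[V]}-\sqrt{\phi[V']}\Big|\le\sqrt\Delta \tag{1}$$
and
$$\big|\phi[V]-\phi[V']\big|\le2\Big(\frac\Delta m\sum_{x\in U}\omega(x)^2\Big)^{1/2}. \tag{2}$$

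All proofs are in the appendix. Lemma 1 says that a constraint which $\pi_V$ substantially violates must remove a definite amount of entropy.

### 3.2 Learning with few data-rich tasks

If the true heads were known, each task would impose one constraint on $h^*$, and Lemma 1 would limit the number of surprising tasks. The heads are unknown, however, and generally cannot be identified from data. We therefore keep a multiset $\mathcal V$ of subsets of $\mathcal H$, corresponding to different guesses about past heads.

The algorithm has parameters $\alpha,\gamma,K,R,m,\tilde m$. Each $V\in\mathcal V$ has weight
$$w(V)=(Ke^p)^{\Phi(V)/\gamma}.$$
To *draw a list*, repeat the following independently $R$ times: choose $V\in\mathcal V$ with probability proportional to $w(V)$, and draw $h\sim\pi_V$.

> **Algorithm 1.** Let $U$ be the inputs of $m$ examples from task 1. Set $\mathcal V=\{\mathcal H\}$ and draw a list $E$. For $t=1,\dots,T$:
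>
> 1. Draw a fresh sample $\tilde S_t$ of size $\tilde m$. If some $f\in\mathcal F_0$ and $h\in E$ satisfy $\widehat{\mathcal L}_{\tilde S_t}(f\circ h)\le\kappa_t+3\epsilon/4$, output $f\circ h$ and go to the next task.
> 2. Otherwise the test *fails*. Draw a fresh sample $S_t$ of size $m$, and output any $g\in\mathcal G$ with $\widehat{\mathcal L}_{S_t}(g)\le\kappa_t+2\alpha$.
> 3. For $V\in\mathcal V$ and $f\in\mathcal F_0$, put $V_f=\{h\in V:\widehat{\mathcal L}_{S_t}(f\circ h)\le\kappa_t+2\alpha\}$. Call $V$ *steady* if some nonempty $V_f$ has $\Phi(V_f)>\Phi(V)-\gamma$. Keep each steady $V$, and replace every other $V$ by its nonempty subsets $V_f$.
> 4. Draw a new list $E$.

If a step cannot be carried out, the algorithm outputs a fixed predictor from then on. This does not happen on the high-probability event used in the analysis.

Splitting a set costs a factor of at most $e^p$ in the number of guesses. A few-shot sample can search a list of $e^{O(p)}$ representations, so a failed test removes a comparable factor of weight. These effects cancel, which is why $p$ will not appear in the number of data-rich tasks.

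### 3.3 Maintaining a single representation

Algorithm 1 may use a different member of its list on every task. To keep one representation, we need deterministic representatives for subsets of $\mathcal H$.

For $v\in\mathbb R^U$, let $\|v\|_U^2=\frac1m\sum_{x\in U}v(x)^2$. Fix $r>0$. For $v\in[0,1]^U$ define
$$\operatorname{dist}(h,v)=\min_{f\in\mathcal F_0}\|f\circ q\circ h-v\|_U,\qquad V_{f,v}=\{h\in V:\|f\circ q\circ h-v\|_U\le r\}.$$
Call a subset of $V$ *small* if it is empty or its value of $\Phi$ is at most $\Phi(V)-r^2$.

**Lemma 2 (Split or center).** Every nonempty $V\subseteq\mathcal H$ satisfies at least one of the following.

- (i) $V$ is a union of small subsets $(V^f)_{f\in\mathcal F_0}$.
- (ii) There is a *center* $h_V\in V$ such that, whenever $\operatorname{dist}(h_V,v)>7r$, all the sets $(V_{f,v})_{f\in\mathcal F_0}$ are small.

For each $V$, fix one valid alternative together with its witnesses. Let $B=\lfloor b/r^2\rfloor+1$. An *expert* is a string in $(\mathcal F_0\times\{0,1\})^B$. Each expert holds a set $V$, initially $\mathcal H$.

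> **Algorithm 2.** Order the experts uniformly at random. Independently run Algorithm 1, and call its outputs $\hat g_1,\hat g_2,\dots$. When $\hat g_t$ arrives, each living expert repeats the following until it stops or dies.
>
> 1. If $V$ has alternative (i), its children are $(V^f)_f$. If $V$ has alternative (ii), find the least $s\le t$ with $\operatorname{dist}(h_V,\hat g_s)>7r$. If there is none, stop. Otherwise its children are $(V_{f,\hat g_s})_f$.
> 2. Read the next symbol $(f,\sigma)$ and replace $V$ by the child indexed by $f$. Die if that child is empty or $\sigma=0$.
>
> Let $\hat h_t$ be the center of the first living expert's set. Output $\hat f_t\circ\hat h_t$, where $\hat f_t$ attains $\operatorname{dist}(\hat h_t,\hat g_t)$. If no expert is alive, keep the previous representation (an arbitrary one if $t=1$).

Every read that an expert survives lowers $\Phi$ by at least $r^2$, so no expert needs more than $B$ symbols. The bit $\sigma$ ensures that at least half of the experts that change their sets die. This lets us charge updates to the decline in the number of experts.

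## 4 Theoretical guarantees

### 4.1 Background: the size of a large sample

For a class $\Psi$ of $[0,1]$-valued functions, let $\mathfrak R_m(\Psi)=\mathbb E\sup_{\psi\in\Psi}\frac1m\sum_{i}\sigma_i\psi(x_i)$, with i.i.d. points $x_i$ and independent uniform signs $\sigma_i$. We use two standard facts (Mohri et al., 2018, Theorem 3.3; Shalev-Shwartz and Ben-David, 2014, Lemma 26.9).

- With probability at least $1-\delta'$, every empirical mean over $\Psi$ is within $2\mathfrak R_m(\Psi)+\sqrt{\log(2/\delta')/(2m)}$ of its expectation.
- Composition with $L$-Lipschitz maps, which may depend on the sample point, multiplies $\mathfrak R_m$ by at most $L$.

We choose $m$ so that
$$\mathfrak R_m(\mathcal G)\le\alpha/16,\qquad m\ge2\alpha^{-2}\log(18T/\delta). \tag{3}$$
This is the usual sample size for learning one task from scratch to accuracy of order $\alpha$. The complexity of $\mathcal H$ enters our results only through $m$.

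### 4.2 Two benchmarks

A learner that knew $h^*$ could run ERM over $\mathcal F_0$ with $\tilde O(p/\epsilon^2)$ examples per task. This is the few-shot budget we aim for. Without knowledge of $h^*$, the only bound in WZV that holds for arbitrary $\mathcal H$ allows $O(|\mathcal F|)$ retrainings. For a finite head class, this is exponential in the description length of a head.

### 4.3 Main results

Set $\alpha=\epsilon/100$, take $b$ and $p$ at that scale, and put
$$K=4e^p,\qquad R=\Big\lceil\frac{5K}{\epsilon}\log\frac{3T^2}\delta\Big\rceil,\qquad \tilde m=\Big\lceil\frac8{\epsilon^2}\log\frac{6TRe^p}{\delta}\Big\rceil=O\Big(\frac{p+\log(T/(\epsilon\delta))}{\epsilon^2}\Big).$$

**Theorem 1 (Data-rich tasks).** Let $m$ satisfy (3). In each case below, with probability at least $1-\delta$, Algorithm 1 solves every task and at most $1+2b/\gamma$ tasks are data-rich.

- (a) Under Assumption 1, take $\gamma=\alpha^2$. The bound is $O(b/\epsilon^2)$.
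- (b) Under Assumptions 1 and 2, take $\gamma=\alpha$. The bound is $O(b/\epsilon)$.

Only the pool and the samples $S_t$ need to be stored. For example, if $\mathfrak R_m(\mathcal G)\le\sqrt{C/m}$ with $C\ge1$, then case (b) uses $\tilde O(Tp/\epsilon^2+bC/\epsilon^3)$ examples and stores $\tilde O(bC/\epsilon^3)$ of them.

The list can also be kept short. With $K=4$, the same proof gives a list of length $O(\epsilon^{-1}\log(3T/\delta))$ and $O(bp/\gamma)$ data-rich tasks.

**Theorem 2 (Representation updates).** Suppose Assumptions 1–3 hold. Run Algorithm 2 with $r^2=\epsilon/(100\Lambda)$. Configure its copy of Algorithm 1 as in Theorem 1(b), for accuracy $\epsilon_0=\epsilon/(400\Lambda^2)$, so that $b$ and $p$ are taken at scale $\epsilon_0/100$. Then
$$\mathbb E[\text{number of updates}]=O(\Lambda bp/\epsilon).$$
Moreover, with probability at least $1-\delta$:

- every task is solved, and $O(\Lambda^2b/\epsilon)$ tasks are data-rich;
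- for all $s\le t$, the head attaining $\operatorname{dist}(\hat h_t,\hat g_s)$, composed with $\hat h_t$, solves task $s$.

Thus the current representation serves all earlier tasks, and their heads can be refitted without new data.

Now allow the input marginals to differ. Let them have densities $\rho_t$ with respect to a common measure, and suppose that
$$\int\max_{t\in[T]}\rho_t\le\Gamma .$$
The integral is $1$ for a common marginal, and is at most $J$ if there are $J$ distinct marginals. The condition also holds if all marginals have density at most $\Gamma$ with respect to one probability measure. The learner knows neither the densities nor that measure. It uses $\Gamma$ only to choose $m$.

**Theorem 3 (Differing marginals).** Under Assumption 1, a variant of Algorithm 1 with the same budget $\tilde m$ has the following guarantee. With probability at least $1-\delta$, it solves every task, and the number of data-rich tasks is at most
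$$N_0=O\Big(\frac{\Gamma b}{\epsilon^2}\log\frac{2\Gamma}\epsilon\Big).$$
It suffices that $\mathfrak R_m(\mathcal G)\le\alpha'/16$ under each marginal and that $m\ge C_0N_0\log(2T/\delta)/\alpha'^2$. Here $\alpha'=\Theta\big(\epsilon^2/(\Gamma\log(2\Gamma/\epsilon))\big)$ is specified in Appendix B.3, and $C_0$ is a universal constant.

### 4.4 Lower bounds

In the next theorem all classes are finite, labels are binary, and $\ell(a,y)=|a-y|$. The bounds on $b$ and $p$ hold at every scale.

**Theorem 4.** Fix $\epsilon\le1/12$, an integer $k\ge2$, and any few-shot budget $m_0$.

**(a) Data-rich tasks.** In each of the two settings below, there are classes with $b\le k+\log(1/\epsilon)$ and $p\le\log(k/\epsilon)$ with the following property. For every learner there is a sequence of $T$ tasks on which, with probability at least $0.9$, it solves no task using at most $m_0$ examples.

- Under Assumptions 1–3, one can take $T=\Omega(k/\epsilon)$.
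- In the setting of Theorem 3, one can take $T=\Omega(\Gamma k/\epsilon^2)$ for any integer $\Gamma\ge1$. The case $\Gamma=1$ has a common marginal.

**(b) Updates.** Let $n$ be an integer with $\min(k,n)\ge\log(kn/\epsilon)$. There are classes with $b=O(k)$ and $p=O(n)$ for which every learner with success probability at least $3/4$ makes $\Omega(kn/\epsilon)$ updates in expectation on some sequence satisfying Assumptions 1–3. This holds even with unlimited data.

**(c) No agnostic analogue of Theorem 2.** Let $n=2^k-1$. There are classes with $b,p=O(k)$ with the following property. For every learner there is an agnostic sequence of $n^2$ tasks with a common marginal on which, with probability at least $2/3$, either some task is unsolved or
$$1+\#\{\text{updates}\}+\#\{\text{data-rich tasks}\}>n/4 .$$

Consequently, for constant $\Lambda$ and entropies above these logarithmic thresholds, Theorems 1 and 2 are optimal up to constants among guarantees independent of $\mathcal H$. Theorem 3 is optimal up to its logarithm.

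## 5 Examples

**Deep representations.** Let $\mathcal Z$ be the unit ball of $\mathbb R^k$. Suppose that the heads have $s$ parameters ranging over a unit ball, and are $L$-Lipschitz in both the features and the parameters. Volumetric covering bounds give $b=\tilde O(k)$ and $p=\tilde O(s)$, with logarithmic dependence on $L/\epsilon$.

For squared or logistic regression, we obtain $\tilde O(k/\epsilon)$ data-rich tasks and $\tilde O(ks/\epsilon)$ expected updates. The depth, size and input dimension of the network computing the features affect only $m$.

**Finite precision.** If the $k$ features and $s$ head parameters are stored with $j$ bits each, then $b\le kj$ and $p\le sj$. No continuity is needed. This covers threshold heads under the 0–1 loss, for any input distribution.

**Comparison with the task-eluder dimension.** WZV call a task $\epsilon$-independent of earlier tasks if some $h'\in\mathcal H$ fits the earlier tasks with total excess risk at most $\epsilon$, while every head on $h'$ has excess risk above $\epsilon/2$ on the new task. The task-eluder dimension is the greatest length of a sequence of tasks that share a representation, each independent of its predecessors.

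**Proposition 5.**

(a) Consider linear regression with $x$ uniform on the unit sphere of $\mathbb R^k$, loss $\frac14(a-y)^2$, heads $z\mapsto w^\top z$ with $\|w\|_2\le\frac12$, and representations $x\mapsto A^\top x$ with $\|A\|_{\rm op}\le1$. For $\epsilon\le1/(256k)$, the task-eluder dimension is at least $\lfloor e^{k/64}\rfloor$.

(b) For $k\ge2$ and $\epsilon<1/2$, there are noiseless classification classes with $b,p=O(k)$ and task-eluder dimension at least $2^k-2$. Give the WZV algorithm any tie-breaking rule, possibly randomized, that looks only at its stored samples. On some task sequence, with probability at least $1/2$, it leaves a task unsolved or retrains at least $2^{k-1}-1$ times.

In (a), at $\epsilon=1/(256k)$, Theorem 2 gives $O(k^3\log^2k)$ expected updates after shifting predictions by $1/2$. In (b), at constant $\epsilon$, it gives $O(k)$ data-rich tasks and $O(k^2)$ expected updates. For orthonormal linear representations, the specialized $O(k\log(1/\epsilon))$ bound of WZV remains better than our general bounds.

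## 6 Related work

The closest work is WZV, from which we take the protocol, the known risk levels and the few-shot test. Balcan et al. (2015) and Cao et al. (2022) bound the number of tasks learned from scratch for noiseless classification with linear heads. Their arguments use a comparison between classification error and angles. Pentina and Urner (2016) give guarantees for sequences in which most tasks are close to weighted majority votes of earlier ones. Our bounds require no linear relation among tasks.

Offline guarantees for shared representations were given by Baxter (2000) and Maurer et al. (2016), and under task diversity by Tripuraneni et al. (2020) and Du et al. (2021). Xu and Tewari (2021) show that diversity can require exponentially many tasks when heads are nonlinear. Both diversity and the task-eluder dimension control *every* representation that fits the past. A learner needs only to choose a good one, and Proposition 5 shows that this can be exponentially easier.

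Hu et al. (2026) use an entropy potential to select $O((d^*/\epsilon)\log(1/\epsilon))$ functions from a known binary class of dual VC dimension $d^*$, so that their values approximately determine all the others. They also prove an $\Omega(d^*/\epsilon)$ lower bound on the number selected. This is the nearest precedent for charging tasks to the entropy of features. Their construction is offline and permits arbitrary decoders. In our problem the family $\mathcal F\circ h^*$ is unknown, labels may be misspecified, and each predictor must lie in $\mathcal F\circ\mathcal H$ and usually be found from few examples.

Several of our tools have earlier sources.

- Lemma 1 follows from the Pythagorean inequality of Csiszár (1975). Bounding expensive rounds by an entropy is also central to Hardt and Rothblum (2010).
- Splitting weighted learners according to guesses appears in Auer and Long (1999) and, in another form, in Ben-David et al. (2009).
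- Following a random surviving hypothesis goes back to Bārzdiņš and Freivalds (1972).
- Hanneke et al. (2021) split version spaces that lack a simple representative, as we do in Lemma 2.
- The density summation in Appendix B.3 is a variant of the surprise lemma of Block et al. (2024).

## 7 Discussion and future work

In our bounds, the capacity of the representation class determines how much data a retraining uses. The entropies of the features and heads determine how often retraining occurs.

The main remaining question is computational: can the same rates be achieved with polynomially many calls to a multi-task ERM oracle? Proposition 5(b) shows that changing the tie-breaking rule of the WZV algorithm is insufficient. It would also be useful to remove the logarithm in Theorem 3 and to treat threshold heads at infinite precision.

## Appendix A. Supplementary material for Section 3

### A.1 Proof of Lemma 1

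Write $Q=Q_V$ and $Q'=Q_{V'}$, and let $Q_s=(1-s)Q+sQ'$ for $s\in(0,1)$. These arrays have the same total mass. With $\mathrm{KL}(Q'\|Q_s)=\sum Q'\log(Q'/Q_s)$, expanding the definitions gives
$$\operatorname{Ent}(Q_s)=(1-s)\big(\operatorname{Ent}(Q)+\mathrm{KL}(Q\|Q_s)\big)+s\big(\operatorname{Ent}(Q')+\mathrm{KL}(Q'\|Q_s)\big).$$
The array $Q_s$ comes from a distribution on $V$, so $\operatorname{Ent}(Q_s)\le\operatorname{Ent}(Q)$. Hence
$$\Delta\ge\mathrm{KL}(Q'\|Q_s)\ge\|\sqrt{Q'}-\sqrt{Q_s}\|_2^2,$$
where the last step is the standard comparison with squared Hellinger distance. Letting $s\to0$ gives $\|\sqrt{Q'}-\sqrt Q\|_2\le\sqrt\Delta$.

Since $\sqrt{\phi[V]}=\|\sqrt\phi\sqrt Q\|_2$ and $\phi\le1$, the triangle inequality gives (1). By Cauchy–Schwarz,
$$|\phi[V]-\phi[V']|\le\|\sqrt Q-\sqrt{Q'}\|_2\big(\|\phi\sqrt Q\|_2+\|\phi\sqrt{Q'}\|_2\big).$$
Each of the last two norms is at most $(\frac1m\sum_x\omega(x)^2)^{1/2}$, which gives (2). ∎

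### A.2 Proof of Lemma 2

Let $\phi_{f,v}(x,z)=(f(z)-v(x))^2\in[0,1]$, so that $\phi_{f,v}[h]=\|f\circ q\circ h-v\|_U^2$. Call $f\in\mathcal F_0$ *settled* if some $v_f\in[0,1]^U$ satisfies $\phi_{f,v_f}[V]\le4r^2$. For each settled $f$, fix such a $v_f$ and put
$$V^f=\{h\in V:\|f\circ q\circ h-v_f\|_U>3r\}.$$
For other heads put $V^f=\emptyset$.

If $V^f$ is nonempty, then $\phi_{f,v_f}[V^f]>9r^2$. By (1), $\Phi(V)-\Phi(V^f)\ge(3r-2r)^2=r^2$. So every $V^f$ is small, and (i) holds if these sets cover $V$.

Otherwise choose $h_V\in V\setminus\bigcup_fV^f$. Suppose that some $V_{f,v}$ is not small. Since $\phi_{f,v}[V_{f,v}]\le r^2$, inequality (1) gives $\phi_{f,v}[V]\le4r^2$. Thus $f$ is settled, and Minkowski's inequality gives
$$\|v-v_f\|_U\le\sqrt{\phi_{f,v}[V]}+\sqrt{\phi_{f,v_f}[V]}\le4r.$$
As $h_V\notin V^f$, we conclude that $\operatorname{dist}(h_V,v)\le3r+4r=7r$. This is the contrapositive of (ii). ∎

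## Appendix B. Supplementary material for Section 4

### B.1 Proof of Theorem 1

Imagine that all samples $S_t$ are drawn in advance and revealed only when requested. Call $h$ *useful for task $t$* if $\mathcal L_t(f\circ h)\le\kappa_t+\epsilon/2$ for some $f\in\mathcal F_0$.

**Clean event.** Each of the following events has probability at least $1-\delta/3$.

*(E1)* For all $t$ and all $g,g'\in\mathcal G$,
$$|\widehat{\mathcal L}_{S_t}(g)-\mathcal L_t(g)|\le\alpha,\qquad\Big|\frac1m\sum_{x\in U}c_t(x,g(x))-\mathcal L_t(g)\Big|\le\alpha,\qquad\big|\|g-g'\|_U^2-\|g-g'\|^2\big|\le\alpha.$$
By contraction, the three function classes have Rademacher complexities at most $\mathfrak R_m(\mathcal G)$, $\mathfrak R_m(\mathcal G)$ and $4\mathfrak R_m(\mathcal G)$. Apply (3), with $\delta'=\delta/(9T)$ for each of the $2T+1$ statements.

*(E2)* On every task $t$, all predictors considered in step 1 have empirical risk within $\epsilon/4$ of their true risk.

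The current list is independent of $\tilde S_t$, and there are at most $Re^p$ such predictors. Hoeffding's inequality bounds the failure probability by $2TRe^pe^{-\tilde m\epsilon^2/8}\le\delta/3$.

*(E3)* For every list used and every $t$, if the distribution generating the list gives mass at least $\epsilon/(5K)$ to representations useful for $t$, then the list contains one.

At most $T$ lists are used. Conditioning on the history before each draw bounds the failure probability by $T^2e^{-R\epsilon/(5K)}\le\delta/3$.

Assume all three events.

**Correctness.** By (E2), an output in step 1 solves its task. If $f\in\mathcal F_0$ is within $\alpha$ of $f_t^*$, then (E1) gives $\widehat{\mathcal L}_{S_t}(f\circ h^*)\le\kappa_t+2\alpha$. Hence step 2 is feasible, and its output has risk at most $\kappa_t+3\alpha$. The same inequality shows inductively that some member of $\mathcal V$ always contains $h^*$.

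**Steady sets supply useful representations.** Suppose that $V$ is steady on task $t$, witnessed by $f$. We claim that
$$\Pr_{h\sim\pi_V}[h\text{ is useful for }t]\ge\epsilon/5. \tag{4}$$
Every $h\in V_f$ has $\mathcal L_t(f\circ h)\le\kappa_t+3\alpha$, and $\Phi(V)-\Phi(V_f)<\gamma$.

In case (a), take $\phi(x,z)=c_t(x,f(z))$. Quantization and (E1) give $|\phi[h]-\mathcal L_t(f\circ h)|\le2\alpha$ for every $h$. So $\phi[V_f]\le\kappa_t+5\alpha$, and (2) with $\omega=1$ gives $\phi[V]\le\kappa_t+7\alpha$. Therefore $\mathbb E_{\pi_V}\mathcal L_t(f\circ h)\le\kappa_t+9\alpha$. By Markov's inequality, the probability in (4) is at least
$$\frac{\epsilon/2-9\alpha}{\kappa_t+\epsilon/2}\ge\frac{0.41\epsilon}{1.5}\ge\frac\epsilon5.$$

In case (b), take $\phi(x,z)=c_t(x,f(z))-c_t(x,g_t^*(x))$. By Assumption 2, this lies in $[0,1]$ on the pool almost surely. Now $\phi[h]$ is within $3\alpha$ of $\mathcal L_t(f\circ h)-\kappa_t$. So $\phi[V_f]\le6\alpha$, and (1) gives $\phi[V]\le(\sqrt6+1)^2\alpha\le12\alpha$. The excess risk under $\pi_V$ is thus nonnegative with mean at most $15\alpha$. It exceeds $\epsilon/2=50\alpha$ with probability at most $0.3$, which again gives (4).

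**Counting failed tests.** Let $W=\sum_{V\in\mathcal V}w(V)$, and suppose that the test fails on task $t$. By (E2), the list has no useful member. By (E3) and (4), the steady sets have total weight less than $W/K$.

Every other set $V$ is replaced by at most $e^p$ sets, each of weight at most $w(V)/(Ke^p)$. Therefore step 3 leaves total weight at most $2W/K$.

Initially $W\le(Ke^p)^{b/\gamma}$. Always $W\ge1$, because $\mathcal V$ is nonempty and $\Phi\ge0$. So the number of failed tests is at most
$$\frac b\gamma\cdot\frac{\log(Ke^p)}{\log(K/2)}.$$
For $K=4e^p$ this equals $2b/\gamma$. The pool makes at most one further task data-rich. ∎

### B.2 Proof of Theorem 2

**Correctness.** Work on the clean event of Appendix B.1, at accuracy $\epsilon_0$. Algorithm 2 draws no additional examples, so Theorem 1(b) bounds its data-rich tasks.

Here $\alpha=\epsilon_0/100\le r^2/400$ and $r\le1/10$. Assumption 3 gives $\|\hat g_s-g_s^*\|^2\le\Lambda\epsilon_0=r^2/4$. By (E1), for every $s$,
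$$\|\hat g_s-g_s^*\|_U\le0.51r,\qquad\operatorname{dist}(h^*,\hat g_s)\le0.51r+2\alpha\le r.$$
Consequently, whenever a set containing $h^*$ is split, one of its children contains $h^*$. Choosing such a child and $\sigma=1$ at every read defines an expert that never dies.

After task $t$, every living expert has stopped, so its center is within distance $7r$ of every $\hat g_s$ with $s\le t$. If $f$ attains $\operatorname{dist}(\hat h_t,\hat g_s)$, then
$$\|f\circ\hat h_t-g_s^*\|_U\le\alpha+7r+0.51r\le8r.$$
By (E1) and Assumption 3, the excess risk of $f\circ\hat h_t$ on task $s$ is at most $\Lambda(64r^2+\alpha)\le\epsilon$.

**Counting updates.** Condition on the entire run of Algorithm 1, whether or not it is clean. This determines the behavior of every expert, while the order of the experts remains uniform.

Let $A_t$ be the set of experts alive after task $t$, with $A_0$ the set of all experts. Let $M_t\subseteq A_{t-1}$ consist of those that read a symbol during task $t$.

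An expert's behavior depends only on the symbols it has read. Flipping the bit $\sigma$ in the first symbol read during task $t$ therefore pairs up the members of $M_t$. At least one member of each pair dies, so
$$|M_t|\le2(|A_{t-1}|-|A_t|).$$

The first expert in $A_{t-1}$ is uniformly distributed on that set. If it is outside $M_t$, it remains first and keeps its center. Summing over those $t$ with $A_{t-1}\ne\emptyset$, the expected number of updates is at most
$$\sum_t\frac{|M_t|}{|A_{t-1}|}\le2\sum_t\Big(1-\frac{|A_t|}{|A_{t-1}|}\Big)\le2+2\log|A_0|.$$
Here we used $1-u\le\log(1/u)$ for $u>0$. The extra $2$ covers a possible last step in which all experts die. Finally, $\log|A_0|\le B(p+\log2)=O(\Lambda bp/\epsilon)$. ∎

### B.3 Proof of Theorem 3

Modify Algorithm 1 as follows. Start with an empty pool and set $\gamma=8b$. Between steps 3 and 4, add the inputs of $S_t$ to the pool and recompute $\Phi$ and the distributions $\pi_V$. Put
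$$\lambda=\frac{16b}\alpha,\qquad\beta=\frac{6\Gamma}\alpha,\qquad N_0=\lceil2\lambda\beta\log\beta\rceil,\qquad\alpha'=\frac{\alpha\lambda}{N_0}\le\alpha.$$

For $t\in[T]$ and $D\subseteq[T]$, define
$$\rho_D=\sum_{s\in D}\rho_s,\qquad\omega_{t,D}=\min\{1,\lambda\rho_t/\rho_D\},\qquad\xi(t,D)=\int\rho_t\,\omega_{t,D}.$$
We take $\omega_{t,D}=0$ where $\rho_t=0$, and $\omega_{t,D}=1$ where $\rho_D=0<\rho_t$. These quantities are used only in the analysis.

**Clean event.** Keep (E2), (E3) and the first inequality of (E1). In addition, for all $t$, all $D$ with $|D|\le N_0$, all $s\in D$ and all $g\in\mathcal G$, require that the empirical means of
$$\omega_{t,D}(x),\qquad\omega_{t,D}(x)^2,\qquad\omega_{t,D}(x)\,c_t(x,g(x))$$
over the inputs of $S_s$ be within $\alpha'$ of their expectations.

There are at most $(T+1)^{N_0+2}$ triples $(t,D,s)$. For the stated $m$, Section 4.1 and a union bound show that the whole event has probability at least $1-\delta$. Correctness follows as in Appendix B.1.

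**Familiar tasks.** Suppose, for a contradiction, that at least $N_0$ tests fail. Consider one of the first $N_0$ failures, on task $t$. Let $D$ be the set of earlier failures and $\omega=\omega_{t,D}$. Call $t$ *familiar* if $\xi(t,D)\le\alpha$. We prove (4) for familiar tasks.

We have $\rho_D\omega/\lambda=\min\{\rho_D/\lambda,\rho_t\}$. This is at most $\rho_t$ and differs from it only where $\omega=1$. Its $L^1$ distance from $\rho_t$ is therefore at most $\xi(t,D)\le\alpha$. Summing the deviation bounds over $s\in D$ gives, for all $g\in\mathcal G$,
$$\Big|\frac1{\lambda m}\sum_{x\in U}\omega(x)c_t(x,g(x))-\mathcal L_t(g)\Big|\le2\alpha,\qquad\frac1{\lambda m}\sum_{x\in U}\omega(x)\le2,\qquad\frac1m\sum_{x\in U}\omega(x)^2\le2\lambda\alpha.$$
The last inequality uses $\int\rho_D\omega^2\le\lambda\int\rho_t\omega\le\lambda\alpha$.

Let $V$ be steady with witness $f$, and take $\phi(x,z)=\omega(x)c_t(x,f(z))$. The first two inequalities and quantization show that $\phi[h]/\lambda$ is within $4\alpha$ of $\mathcal L_t(f\circ h)$. The third inequality and (2) give
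$$\frac{|\phi[V]-\phi[V_f]|}\lambda\le\frac2\lambda\sqrt{8b\cdot2\lambda\alpha}=2\alpha.$$
Hence $\mathbb E_{\pi_V}\mathcal L_t(f\circ h)\le\kappa_t+(3+4+2+4)\alpha$. Markov's inequality gives (4), since $0.37/1.5>1/5$.

**Most failures are unfamiliar.** The total weight starts at $1$ and is always at least $1$. Step 3 never increases it. On a familiar failure, step 3 multiplies it by at most $2/K$, as in Appendix B.1.

Enlarging the pool raises each $\Phi(V)$ by at most $b$. It therefore multiplies the weight by at most $(Ke^p)^{1/8}=(K/2)^{1/4}$. So at most $N_0/4$ of the first $N_0$ failures are familiar, and the values of $\xi$ at these $N_0$ failures sum to at least $3\alpha N_0/4$.

**Bounding the sum.** Let $t_1,\dots,t_{N_0}$ be these failures, and put $\bar\rho=\max_t\rho_t$. At a point with $\bar\rho>0$, let $a_i=\rho_{t_i}/\bar\rho\in[0,1]$ and $s_i=a_1+\dots+a_i$. Using $u\le2\log(1+u)$ on $[0,1]$,
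$$\sum_ia_i\min\Big\{1,\frac{\lambda a_i}{s_{i-1}}\Big\}\le\sum_i\frac{2\lambda a_i}{\lambda+s_{i-1}}\le4\lambda\sum_i\log\frac{\lambda+s_i}{\lambda+s_{i-1}}\le4\lambda\log\Big(1+\frac{N_0}\lambda\Big).$$
Multiplying by $\bar\rho$ and integrating, we obtain
$$\tfrac34\alpha N_0\le4\Gamma\lambda\log(1+N_0/\lambda).$$
Thus $u=N_0/\lambda$ satisfies $u\le\beta\log(1+u)$. But $u\ge2\beta\log\beta$, the function $u/\log(1+u)$ is increasing, and $1+2\beta\log\beta<\beta^2$ because $\beta\ge600$. This is a contradiction. ∎

### B.4 Proof of Theorem 4

All predictors in these constructions are binary. The noiseless realizable instances therefore satisfy Assumptions 1–3 with $\kappa_t=0$ and $\Lambda=1$.

**Part (a).** In both constructions, each task labels a block of $M$ points by fair bits that are independent of all earlier tasks. Suppose that the learner stops after at most $m_0$ examples. Given its observations, the labels at unseen points remain independent and fair.

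By Hoeffding's inequality, the probability that the learner stops within this budget and has average loss at most $1/2-\epsilon$ on the block tends to zero as $M\to\infty$. The convergence is uniform over learners. We take $M$ large enough for a union bound over the $T$ tasks.

*Well-specified tasks.* Let $J=\lfloor1/(4\epsilon)\rfloor$. Take the uniform distribution on $\mathcal X=[J]\times[M]$, and let $\mathcal Z=[J]\times\{0,1\}^k$. Let $\mathcal H$ consist of all maps that preserve the first coordinate. The heads are
$$f_{j,i}(j',z)=\mathbf 1\{j'=j\}\,z_i,\qquad j\in[J],\ i\in[k].$$
Choose $h^*$ uniformly and present the $T=Jk$ noiseless tasks $f_{j,i}\circ h^*$. Task $(j,i)$ has fresh fair labels on block $j$. An average loss above $1/2-\epsilon$ on that block means risk above $(1/2-\epsilon)/J>\epsilon$.

*Agnostic tasks.* Let $J$ be the largest odd integer at most $1/(128\epsilon^2)$. Let $\mathcal X=[\Gamma]\times[M]$ and $\mathcal Z=\{0,1\}^k$. Let $\mathcal H$ contain all maps, and let the heads be the $k$ coordinates.

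There are $T=\Gamma Jk$ tasks. Task $(a,j,i)$ has inputs uniform on block $a$, with a label function $y_{j,i}(a,\cdot)$ whose values are independent fair bits. The marginals satisfy $\int\max_t\rho_t=\Gamma$.

Let coordinate $i$ of $h^*(x)$ be the majority of $y_{1,i}(x),\dots,y_{J,i}(x)$. It agrees with each of these bits with probability
$$\frac12+\frac12\binom{J-1}{(J-1)/2}2^{-(J-1)}\ge\frac12+\frac1{2\sqrt{2J}}\ge\frac12+4\epsilon.$$
So Assumption 1 holds with $\kappa_t=1/2-3\epsilon$, with probability tending to one as $M\to\infty$. A predictor with risk above $1/2-\epsilon$ does not solve its task.

In each construction, averaging over the valid instances gives the required fixed sequence.

**Part (b).** Let $J=\lfloor1/(4\epsilon)\rfloor$ and $\nu=n+2kn$. Write $\mathbb F_2^\nu=\mathbb F_2^n\oplus\mathbb F_2^{2kn}$. Index a basis of the second summand as $e_{i,l,\tau}$, with $i\in[k]$, $l\in[n]$ and $\tau\in\{0,1\}$.

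There are vectors $u_1,\dots,u_{8\nu}$ such that every nonzero $v\in\mathbb F_2^\nu$ has $\langle v,u_a\rangle=1$ for more than a quarter of the indices $a$. Indeed, by Hoeffding's inequality, uniformly random vectors fail with probability at most $2^\nu e^{-\nu}<1$.

Take the uniform distribution on $\mathcal X=[J]\times[8\nu]$, and let $\mathcal Z=\mathcal X\times\mathbb F_2^k$. Representations are indexed by $\theta=(\theta_{j,i})\in(\mathbb F_2^n)^{J\times k}$, and heads by $(j,i,l,\eta)\in[J]\times[k]\times[n]\times\mathbb F_2^n$:
$$h_\theta(j,a)=\big(j,a,(\langle\theta_{j,i},u_a\rangle)_{i\le k}\big),$$
$$f_{j,i,l,\eta}(j',a,z)=\mathbf 1\{j'=j\}\big(z_i+\langle\eta+e_{i,l,\eta_l},u_a\rangle\big).$$
Addition is in $\mathbb F_2$. Since $|\mathcal Z|=8\nu J2^k$ and $|\mathcal F|=Jkn2^n$, we have $b=O(k)$ and $p=O(n)$.

Put $\chi_{j,v}(j',a)=\mathbf 1\{j'=j\}\langle v,u_a\rangle$. Distinct pairs $(j,v)$ with $v\ne0$ give functions that disagree with probability more than $1/(4J)\ge\epsilon$. Also,
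$$f_{j,i,l,\eta}\circ h_\theta=\chi_{j,\ \theta_{j,i}+\eta+e_{i,l,\eta_l}},$$
and the vector in this subscript is nonzero. Compare components in the two summands of $\mathbb F_2^\nu$. Some head on $h_\theta$ solves the noiseless task $\chi_{j,e_{i,l,\tau}}$ if and only if $(\theta_{j,i})_l=\tau$, and in that case the fit is exact.

Choose $\theta^*$ uniformly. For each of the $T=Jkn$ triples $(j,i,l)$, present this task with $\tau=(\theta^*_{j,i})_l$. The bit $\tau$ of task $t$ is independent of $\hat h_{t-1}$. So for each $t\ge2$, with probability $1/2$ no head on $\hat h_{t-1}$ solves task $t$.

On a successful run, every such $t$ is an update. A run fails with probability at most $1/4$, so the expected number of updates is at least
$$\frac{T-1}2-\frac{T-1}4=\Omega(kn/\epsilon).$$
Averaging fixes $\theta^*$.

**Part (c).** Let $I=\mathbb F_2^k\setminus\{0\}$, so that $|I|=n$, and let $d=nm_0+4$. Inputs $(u,u')$ are uniform on $\mathbb F_2^k\times\mathbb F_2^d$. For $v,w\in I$ and $\theta\in\mathbb F_2^d$, define
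$$h_{v,\theta}(u,u')=(u,v,\langle\theta,u'\rangle),\qquad f_w(u,v,z)=\begin{cases}\langle w,u\rangle,&w\ne v,\\ z,&w=v.\end{cases} \tag{5}$$
Then $b,p=O(k)$.

Choose $(v^*,\theta^*)$ uniformly. In a task of type $w$, each label equals $\langle w,u\rangle$ with probability $1/2$. Otherwise it is a fresh fair coin if $w\ne v^*$, and is $\langle\theta^*,u'\rangle$ if $w=v^*$. The predictor $f_w\circ h_{v^*,\theta^*}$ has risk $1/4$ on type $w$, so we set every $\kappa_t=1/4$. If $v\ne v^*$, every head on $h_{v,\theta}$ has risk $1/2$ on type $v$.

Present $n$ passes through the $n$ types in a fixed order. Call the left side of the inequality in (c) the *cost*.

Consider a reference run in which type $v^*$ also uses fair coins. Stop this run just before its cost would exceed $n/4$, if that ever happens. Let $I_0$ contain every $w$ such that, before the stop, a task of type $w$ is data-rich or some $h_{w,\theta}$ is used. Then $|I_0|\le n/4$ and $I_0$ is independent of $v^*$. So $\Pr[v^*\in I_0]\le1/4$.

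Draw in advance the first $m_0$ examples of each of the $n$ tasks of type $v^*$. Their $u'$-components are linearly independent, except with probability at most $2^{nm_0-d}=1/16$. When they are independent, their inner products with $\theta^*$ are independent fair coins.

We can therefore couple the real and reference runs so that, with probability at least $1-1/4-1/16>2/3$, we have $v^*\notin I_0$ and the runs agree up to the stop.

On this event, if the reference run is stopped, the real cost exceeds $n/4$. Otherwise there are fewer than $n$ updates, so a single $h_{v,\theta}$ with $v\ne v^*$ is used throughout some pass. The task of type $v$ in that pass is unsolved. Averaging fixes $(v^*,\theta^*)$. ∎

## Appendix C. Supplementary material for Section 5

**Proof of Proposition 5(a).** Let $N=\lfloor e^{k/64}\rfloor$. There are unit vectors $u_1,\dots,u_N$ with $|\langle u_i,u_j\rangle|\le1/4$ for $i\ne j$. Indeed, random normalized sign vectors violate this with probability at most $N(N-1)e^{-k/32}<1$.

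The excess risk of $(A',w')$ on the task $(A,w)$ is $\|A'w'-Aw\|_2^2/(4k)$. Consider the tasks $(I_k,u_i/4)$, and put $A_j=I_k-\frac34u_ju_j^\top$. Then $\|A_j\|_{\rm op}\le1$ and $A_j^{-1}=I_k+3u_ju_j^\top$.

For $i\ne j$ we have $\|A_j^{-1}u_i/4\|_2\le7/16$, so $A_j$ fits task $i$ exactly with an admissible head. On the other hand, every admissible $w'$ satisfies $\langle u_j,A_jw'\rangle\le1/8$, and hence $\|A_jw'-u_j/4\|_2\ge1/8$. The excess risk on task $j$ is then at least $1/(256k)>\epsilon/2$. Each task is therefore independent of its predecessors. ∎

**Proof of Proposition 5(b).** Use the classes (5) with $d=0$, and write $h_v$ for the representations. Consider the noiseless tasks $\chi_w(u)=\langle w,u\rangle$. The representation $h_v$ fits $\chi_w$ exactly when $w\ne v$, and every head on $h_v$ has risk $1/2$ on $\chi_v$.

Fix $v^*$. The $n-1=2^k-2$ tasks $\chi_w$ with $w\ne v^*$ share the representation $h_{v^*}$. Each is independent of all the others, as witnessed by $h_w$. This proves the dimension bound.

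Now fix $w_0\in I$ and choose $v^*$ uniformly from $I\setminus\{w_0\}$. Present $\chi_{w_0}$, followed by $n$ passes through the tasks with $w\ne v^*$.

While the WZV algorithm holds $h_v$, its test can fail only on $\chi_v$. It then stores a fresh sample of $\chi_v$, whose distribution does not depend on $v^*$. Its successive choices can therefore be coupled to an initial segment of a random sequence $v_1,v_2,\dots$ that is independent of $v^*$.

With probability at least $1/2$, the first $j=(n-1)/2$ terms of this sequence all differ from $v^*$. On that event, suppose the algorithm retrains fewer than $j$ times. Then it holds one $h_v$ with $v\ne v^*$ throughout some pass, and leaves $\chi_v$ unsolved. Since $j=2^{k-1}-1$, averaging over $v^*$ completes the proof. ∎
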